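\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1_0}
\newcommand{\opt}{\operatorname{opt}}

\title{Sparse FFT for Real Non-negative Arrays:\\ Instance Optimality and an Arithmetic Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a real non-negative array $x$ of size $N=n_1\cdots n_d$, up to an error $\tau$ in every entry, from adaptively chosen Fourier samples, by algorithms that never fail. An algorithm without a priori knowledge is compared, input by input, with the best algorithm tailored to that input. Let $r$ be the largest number of side lengths that are divisible by the square of one and the same prime. If the prime factors of $N$ lie in a fixed finite set, we show that the best possible ratio of the numbers of samples is $2^{\Theta(r)}$, up to powers of $\log N$. The lower bound is unconditional and assumes nothing about the form of the algorithm. The upper bound rests on a deterministic, noise-tolerant sparse FFT. For bounded $r$, its run time is also optimal on every input, up to factors polylogarithmic in $N$ and $\|x\|_1/\tau$. For a fixed side length $n$, arrays of effective sparsity $k$ can be recovered from $k(\log N)^{O(1)}$ samples in all dimensions if and only if $n$ is squarefree.
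\end{abstract}

\section{Introduction}

The FFT recovers an array with $N$ entries from its discrete Fourier transform in $O(N\log N)$ operations, whatever the array and whatever its dimension. Sparse FFT algorithms are faster for structured arrays. Most of them, however, must be told a bound on the sparsity, and many fail with some probability.

Plonka and Wannenwetsch \cite{PW17} observed that non-negativity can remove both drawbacks. Their algorithm finds a short support interval of $x\in\R^N_+$ by itself, and its cost is nearly linear in the length of this interval. They asked more generally for deterministic transforms that detect and use the structure of the input while they run. The approach was extended to vectors with an unknown number $k$ of nonzero entries in \cite{PWCL,PvW}, at a cost quadratic in $k$. A randomized method for non-negative arrays is given in \cite{LLML}.

For vectors that are not exactly sparse, a standard deterministic goal is the error $\sigma_k(x)/k$ in every entry. Here $\sigma_k(x)$ is the $\ell_1$ norm of $x$ without its $k$ largest entries. Li and Nakos \cite{LN} reach this goal for $d=1$ with $O(k^2\log^2N)$ samples and $O(k^2\log^3N)$ operations. For long vectors of arbitrary sign, the order $k^2$ is necessary \cite{Gan,LN}. For the special non-negative vectors that are convolutions of two given multisets, Fischer, Jin and Xu \cite{FJX} obtain a deterministic entrywise approximation at a cost linear in the inverse error, with an overhead $N^{o(1)}$.

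In $d$ dimensions, fast algorithms such as \cite{Kap} lose factors that are at least exponential in $d$. Dimension-independent algorithms with a higher polynomial cost in $k$ appear in \cite{KVZ,BKM}. The paper \cite{BKM} asks whether the curse of dimensionality is inherent, and gives a conditional barrier for one class of methods. If failures are permitted, then the number of samples suffers no such curse \cite{NSW,ChL}.

\medskip

This leaves open how far the programme of \cite{PW17} can be carried. Is there one algorithm that exploits \emph{every} useful structure of a non-negative array, so that on each input it is nearly as good as a correct algorithm designed for that input? This property is called instance optimality, in the sense of \cite{FLN}.

In this paper we answer the question for errors in the maximum norm and for side lengths whose prime factors lie in a fixed finite set. This includes the radix-2 case. The answer depends on the arithmetic of the side lengths, through
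\[
r=\max_{p\ \mathrm{prime}}\ \#\{i:\ p^2\mid n_i\}.
\]
Let $R$ be the smallest factor by which a single algorithm can come within the optimal number of samples for all inputs. We prove in Theorem \ref{ratio} that
\[
\frac{c\,2^{cr}}{\log 2N}\ \le\ R\ \le\ 2^{r}(\log 2N)^{C}.
\]
Up to logarithms, a priori knowledge therefore saves no samples in any fixed dimension, nor on $\Z_2^d$ or $\Z_6^d$ for any $d$. On $\Z_4^d$ it can save a factor exponential in $d$.

The same distinction governs the worst case over arrays of effective sparsity $k$, as defined in (\ref{K}) below. For squarefree $n$, the number of samples on $\Z_n^d$ is nearly linear in $k$. For $n=2^J\ge4$ and $k\le N^{1/3}$, it is $k\,2^{\Theta(\min\{d,\log k\})}$ up to logarithms, and it never exceeds $k^{1.585}(\log 2N)^C$. Thus the quadratic bound can be beaten in every dimension, but a curse of dimensionality remains. Our lower bounds concern algorithms that never fail and inputs that need not be exactly sparse. They do not settle the run time question of \cite{BKM}.

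The algorithm follows large entries through a chain of periodizations, as in \cite{PW17} and in the dyadic Count-Min search of \cite{CM}. It selects its filters by pessimistic estimators \cite{Rag}. A stepwise selection of additive hash functions for known sets occurs in \cite{CL}. Here the estimators depend on the unknown array, and non-negativity allows us to measure them.

After the notations, Section 2 derives the algorithm and analyzes its stability and cost. Section 3 proves the lower bounds and the two main theorems.

\subsection{Notations}

Let $G=\Z_{n_1}\times\dots\times\Z_{n_d}$ with $n_i\ge2$ and $N=|G|$, and let $r=r(G)$ be as above. Logarithms are to base $2$. We write $e(u)=\mathrm e^{2\pi\mathrm iu}$ and
\[
\chi_\omega(t)=e\Big(\sum_i\frac{\omega_it_i}{n_i}\Big),\qquad
\widehat x_\omega=\sum_{t\in G}x_t\overline{\chi_\omega(t)},\qquad\omega\in G.
\]
The indicator function of $\{0\}$ is $\one$. The \emph{frequencies} of $P=\sum_\omega p_\omega\chi_\omega$ are the $\omega$ with $p_\omega\ne0$, and $\|P\|_A=\sum_\omega|p_\omega|$. We have
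\begin{equation}\label{conv}
(P*y)(s):=\sum_tP(s-t)y_t=\sum_\omega p_\omega\widehat y_\omega\chi_\omega(s).
\end{equation}

For $x\in\R_+^G$ and $\tau>0$, put $L=\log(2N)$ and $\Lambda=\log(2N+\|x\|_1/\tau)$. The \emph{effective sparsity} is
\begin{equation}\label{K}
K=K(x,\tau)=\max\Big\{1,\ \sum_t\min\{1,x_t/\tau\}\Big\}.
\end{equation}
If $x$ has $k\ge1$ nonzero entries, then $K\le k$. If $\tau=\sigma_k(x)/k>0$, then $K\le2k$.

An algorithm receives $\tau$ and reads components of $\widehat x$, where each choice may depend on the values already read. It is \emph{correct} if, for every $x\in\R^G_+$ and exact data, it returns $z$ with $\|x-z\|_\infty\le\tau$. A set $\Omega\subset G$ is a \emph{certificate} for $(x,\tau)$ if any two non-negative arrays whose transforms agree with $\widehat x$ on $\Omega$ have distance at most $2\tau$ in the maximum norm. Let $\opt(x,\tau)\ge1$ be the least size of a certificate.

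The set read by a correct algorithm is a certificate. Conversely, an algorithm may read a smallest certificate for $(x,\tau)$, stop if the values are the expected ones, and read everything otherwise. Hence $\opt(x,\tau)$ is exactly the least number of samples that a correct algorithm can use on this input. We define
\[
R(G)=\inf_{\mathcal A}\ \sup_{x,\tau}\ \frac{\text{number of samples read by $\mathcal A$ on $(x,\tau)$}}{\opt(x,\tau)},
\]
where $\mathcal A$ ranges over the correct deterministic algorithms. Further, $Q(G,k)$ denotes the least number of samples that such an algorithm can guarantee for all inputs with $K(x,\tau)\le k$.

Finally, fix groups $G_j=\prod_i\Z_{n_{i,j}}$, $j=0,\dots,\ell$, with $G_0=\{0\}$ and $G_\ell=G$, where each step multiplies one side length by a prime. Then $\ell\le L$ and $r(G_j)\le r$. The \emph{periodization} $y^{(j)}$ of $y\in\R^G$ sums $y$ over the fibres of the reduction map $G\to G_j$. As in \cite{PW16}, inserting the definitions gives the following fact.

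\begin{lemma}\label{per}
The Fourier transform of $y^{(j)}$ at $\omega\in G_j$ is the component of $\widehat y$ with index $(\omega_in_i/n_{i,j})_{i=1}^d$.
\end{lemma}

\section{Sparse FFT algorithm for non-negative arrays}

We are given data $\widetilde x_\omega$ with $|\widetilde x_\omega-\widehat x_\omega|\le\delta$ for all $\omega$, where $x\in\R_+^G$. In this section all prime factors of $N$ lie in a fixed finite set $\mathcal P$. The constants $C$, and those in $O(\cdot)$, depend only on $\mathcal P$ and may change from line to line.

The periodizations will supply a short list of candidates for the large entries. The difficulty is to find the values at these candidates in the presence of an unknown background. We use the following observation. If $|W-\one|\le M$ pointwise, then every $y\ge0$ satisfies
\begin{equation}\label{encl}
|(W*y)(s)-y_s|\le(M*y)(s).
\end{equation}
By (\ref{conv}), the error bound on the right can itself be computed from Fourier samples. We can therefore search for a pair $(W,M)$ that suits the unknown $y$.

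Consider an abelian group of order at most $N$, and let $B\ge1$ with $\log B=O(L)$. A \emph{filter tree of level $B$} is a rooted tree whose nodes $v$ carry functions $M_v\ge0$ on the group, with the following properties.
\begin{itemize}
\item[(T1)] At the root, $M_v\le1/B$.
\item[(T2)] At an inner node $v$, some convex combination of the functions at the children is pointwise at most $M_v$.
\item[(T3)] Each leaf also carries a real function $W_v$ with $|W_v-\one|\le M_v$.
\item[(T4)] The depth, the numbers of children, and the norms $\|M_v\|_A$ and $\|W_v\|_A$ are at most $L^C$.
\end{itemize}
The \emph{width} of the tree is the largest number of frequencies of any $M_v$ or $W_v$. A tree is never stored. Only the nodes that are examined will be computed.

Both of our basic constructions use the function
\[
D(t)=\sum_i\ \sum_{0\le j\le\log n_i}\big(1-\cos(2\pi2^jt_i/n_i)\big),
\]
formed for the group at hand. It has $O(L)$ frequencies, $D(0)=0$ and $0\le D\le\|D\|_A\le4L$. Moreover, $D(t)\ge1$ for $t\ne0$. Indeed, if $t_i\neq0$, then the distance of $2^jt_i/n_i$ from $\Z$ starts at $1/n_i$ or more, and doubles with $j$ until it is at least $1/4$. Consequently,
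\begin{equation}\label{DW}
|W-\one|\le DW\qquad\text{whenever } W\ge0 \text{ and } W(0)=1.
\end{equation}
We also use the Fej\'er kernel
\[
F_m(u)=\frac1m\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e(lu),
\]
which satisfies $0\le F_m\le F_m(0)=1$.

\bigskip
\noindent\textbf{(1) First case: few cyclic factors}

\begin{lemma}\label{low}
A product $\Z_{n_1}\times\dots\times\Z_{n_r}$ of $r\ge1$ cyclic groups has filter trees of level $B$ and width at most $2^rBL^C$.
\end{lemma}

\begin{proof}
We construct filters on $\Z^r$ and transfer them to the group by a window; compare \cite{MZIC}. Let $g(a)=(\sin\pi a/\pi a)^2$, with $g(0)=1$. For a bounded function $f$ on $\Z^r$, put
\[
(\mathcal Lf)(t)=\sum_{u\in\Z^r:\ u_i\equiv t_i\ (n_i)}f(u)\prod_ig(u_i/n_i).
\]
The Fourier transform of $g$ is the hat function. Poisson summation therefore gives
\[
\sum_{l\in\Z}g(a+l)\,e(\xi(a+l))=(1-\{\xi\})\,e(\lfloor\xi\rfloor a)+\{\xi\}\,e((\lfloor\xi\rfloor+1)a).
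\]
So $\mathcal L$ maps each exponential $e(\langle\beta,u\rangle)$, $\beta\in\R^r$, to a convex combination of at most $2^r$ characters. The weights in $(\mathcal Lf)(t)$ sum to $1$, and $(\mathcal Lf)(0)=f(0)$.

Set
\[
m=\lceil20LB\rceil,\qquad h=\lceil\log m\rceil,\qquad U=hrm,\qquad Y=2NU+1.
\]
Call $u$ \emph{near} if $|u_i|\le n_iU$ for all $i$. In $(\mathcal Lf)(t)$, the other $u$ have total weight at most
\[
r\cdot\frac2{\pi^2}\Big(\frac1{U^2}+\frac1U\Big)\le\frac rU.
\]
Let $\kappa(u)=\sum_iu_iY^{i-1}$. If $u\ne0$ is near, then $0<|\kappa(u)|<Y^r$.

Let $\mathcal Q$ be the set of the first $\nu=4h\lceil r\log Y\rceil$ primes, and put $\eta=1/(4h)$. A nonzero integer of modulus at most $Y^r$ is divisible by at most $\eta\nu$ of these primes. For $1$-periodic $f$ define
\[
(Tf)(a)=\eta f(a)+\frac1\nu\sum_{q\in\mathcal Q}\frac1q\sum_{b=0}^{q-1}f(a+b/q),
\]
and let $f_i=T^{h-i}F_m\ge0$ for $0\le i\le h$. The operator $T$ multiplies $e(la)$ by $\eta+\#\{q\in\mathcal Q:q\mid l\}/\nu$. This factor is $1+\eta$ for $l=0$, and at most $2\eta$ for $0<|l|<m$. Hence each $f_i$ has non-negative coefficients with sum at most $(1+\eta)^h\le2$, and
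\begin{equation}\label{f0}
f_0\le2/m+(2\eta)^h\le3/m.
\end{equation}

The nodes of the tree are labelled by rational numbers $\alpha$, with $\alpha=0$ at the root. The children of $\alpha$ are $\alpha+b/q$ for $q\in\mathcal Q$ and $0\le b<q$, and we give them the weights $1/(\nu q)$. At depth $i\le h$ put
\[
V_{i,\alpha}=\mathcal L\big[f_i(\alpha\kappa(\cdot))\big],\qquad
M=D\cdot\big(V_{i,\alpha}+2(h-i)r/U\big).
\]
By (\ref{f0}), the root satisfies $M\le4L(3/m+2/m)\le1/B$. At depth $h$ we take $W=V_{h,\alpha}$, and (T3) follows from (\ref{DW}).

For (T2), let $u\ne0$ be near and put $a=\alpha\kappa(u)$. If $q\nmid\kappa(u)$, then $b\kappa(u)$ runs through all residues modulo $q$. The primes that divide $\kappa(u)$ have total weight at most $\eta$ and leave $a$ unchanged modulo $1$. Since $f_{i+1}\ge0$,
\[
\frac1\nu\sum_{q\in\mathcal Q}\frac1q\sum_{b=0}^{q-1}f_{i+1}\big(a+b\kappa(u)/q\big)\le(Tf_{i+1})(a)=f_i(a).
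\]
For $u$ that are not near, the left side is at most $2$. For $t\ne0$, the weighted average of $V_{i+1,\alpha+b/q}(t)$ is thus at most $V_{i,\alpha}(t)+2r/U$. This proves (T2) for $t\neq 0$. At $t=0$ all functions $M$ vanish.

Finally, $V_{i,\alpha}$ has at most $2^r(2m-1)$ frequencies and $\|V_{i,\alpha}\|_A\le2$. Since $\nu=L^{O(1)}$, we obtain (T4) and the bound on the width.
\end{proof}

\noindent\textbf{(2) Second case: groups of prime power order}

\begin{lemma}\label{pgroup}
Let $p\in\mathcal P$ and $\gamma_p=\log(2p-1)/\log p$. An abelian $p$-group has filter trees of level $B$ and width at most $B^{\gamma_p}L^C$. For $\Z_p^d$ the width is at most $BL^C$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log_p(12LB)\rceil$ and $\varepsilon=1/(ph)$. We use small-bias sets \cite{JM}. For a finite abelian group of order at most $N$, one can compute deterministically, in time $(L/\varepsilon)^{O(1)}$, a multiset $\Gamma$ of size $(L/\varepsilon)^{O(1)}$ such that $|\E_{\omega\in\Gamma}\chi_\omega(t)|\le\varepsilon$ for all $t\ne0$. Put
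\[
\varphi_\omega(t)=\frac1p\sum_{|l|<p}\Big(1-\frac{|l|}p\Big)\chi_\omega(lt).
\]
This is a value of $F_p$, so $0\le\varphi_\omega\le\varphi_\omega(0)=1$. If $t\ne0$ and $0<|l|<p$, then $lt\ne0$. Hence $\E_{\omega\in\Gamma}\varphi_\omega(t)\le\rho:=(1+1/h)/p$ for $t\ne0$.

The nodes at depth $i\le h$ are the sequences $(\omega_1,\dots,\omega_i)\in\Gamma^i$, with
\[
M=\rho^{h-i}D\,\varphi_{\omega_1}\cdots\varphi_{\omega_i}.
\]
The bound on the average gives (T2). The root satisfies $M\le12Lp^{-h}\le1/B$. At the leaves, $W=\varphi_{\omega_1}\cdots\varphi_{\omega_h}$ satisfies (T3) by (\ref{DW}). Since $\|\varphi_\omega\|_A=1$, also (T4) holds. Each $\varphi_\omega$ has at most $2p-1=p^{\gamma_p}$ frequencies, and at most $p$ on $\Z_p^d$. The width bounds follow from $p^h\le12pLB$.
\end{proof}

The two cases can be joined without multiplying their levels. We use Smolyak's combination formula \cite{Smo}, together with a majorant for its error.

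\begin{lemma}\label{prod}
Let $1\le\gamma\le2$. If two groups have filter trees of all levels $B$ with widths at most $a_1B^\gamma L^C$ and $a_2B^\gamma L^C$, then their product has filter trees of level $B$ and width at most $a_1a_2B^\gamma L^{C'}$.
\end{lemma}

\begin{proof}
Let $h\ge1$ be minimal with $(3h+3)2^{-h}\le1/B$, so that $2^h=O(BL)$. On each factor take one tree of each level $2^i$, $0\le i\le h$. A node of the new tree is a tuple of nodes, one from each of these $2h+2$ trees. Its children are obtained by advancing the first component that is not a leaf.

Write $M_i'$ and $M_j''$ for the functions at the components on the first and second factor, and put
\[
M=M_h'\otimes1+1\otimes M_h''+\sum_{i+j\in\{h-1,h\}}M_i'\otimes M_j''.
\]
At the root, $M\le(3h+3)2^{-h}\le1/B$. The expression is affine and pointwise non-decreasing in each component, which gives (T2).

When all components are leaves, define
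\[
W=\sum_{i+j=h}W_i'\otimes W_j''-\sum_{i+j=h-1}W_i'\otimes W_j''.
\]
With $E_i'=W_i'-\one$ and $E_j''=W_j''-\one$, the sums telescope to
\[
W-\one\otimes\one=E_h'\otimes\one+\one\otimes E_h''
+\sum_{i+j=h}E_i'\otimes E_j''-\sum_{i+j=h-1}E_i'\otimes E_j''.
\]
This implies (T3). Each of the $O(L)$ terms of $M$ and $W$ has at most $a_1a_22^{\gamma h}L^{2C}$ frequencies. The bounds in (T4) remain polynomial in $L$.
\end{proof}

Let $\gamma=\gamma(G)$ be the largest $\gamma_p$ for which $p^2$ divides some $n_i$, and let $\gamma=1$ if there is no such prime. Each $G_j$ now has filter trees of two types.

For \emph{type I}, split $G_j$ into cyclic factors of prime power order. For each $p$, at most $r$ factors have order divisible by $p^2$. By the Chinese remainder theorem, all such factors merge into at most $r$ cyclic groups. The rest of $G_j$ has the form $\prod_{p\in\mathcal P}\Z_p^{d_p}$. Lemmas \ref{low} and \ref{pgroup}, followed by at most $|\mathcal P|$ applications of Lemma \ref{prod}, give the width $2^rBL^C$.

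For \emph{type II}, apply Lemma \ref{pgroup} to each Sylow subgroup and combine the trees by Lemma \ref{prod}. This gives the width $B^\gamma L^C$. We use type II if $B^\gamma<2^rB$, and type I otherwise.

The algorithm maintains a lower bound $z\le x$. The residual $x-z$ is therefore non-negative, and (\ref{encl}) applies to it throughout.

\begin{algorithm}\label{alg} (Sparse FFT for real non-negative arrays)\\
\textbf{Input:} access to the data $\widetilde x$; tolerance $\tau>0$.
\begin{enumerate}
\item Set $z:=0$. Let $\theta=2^i\tau$, with $i\ge0$ minimal such that $\theta\ge\operatorname{Re}\widetilde x_0+\tau$.
\item Put $\mu:=\operatorname{Re}\widetilde x_0-\|z\|_1+\theta$ and $B:=64\mu/\theta$. Write $y=x-z$. All convolutions below are computed from $\widetilde x-\widehat z$ by (\ref{conv}) and Lemma \ref{per}, taking real parts.
\item Set $S_0:=\{0\}$. For $j=0,\dots,\ell$ do the following.
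\begin{itemize}
\item Set $S:=S_j$. While $S\ne\emptyset$, perform (a) and (b).
\begin{itemize}
\item[(a)] Descend from the root of the filter tree of level $B$ on $G_j$ to a leaf $v$. In each step, move to the child $w$ with the smallest computed value of $\sum_{s\in S}(M_w*y^{(j)})(s)$.
\item[(b)] Remove from $S$ every $s$ whose computed value $(M_v*y^{(j)})(s)$ is at most $\theta/8$. For these $s$, let $a_s$ be the computed value of $(W_v*y^{(j)})(s)-\theta/4$.
\end{itemize}
\item Put $S_j^+:=\{s\in S_j:a_s\ge\theta/2\}$. If $j<\ell$, let $S_{j+1}$ be the preimage of $S_j^+$ in $G_{j+1}$.
\end{itemize}
\item Set $z_s:=z_s+a_s$ for $s\in S_\ell^+$. If $\theta>\tau$, halve $\theta$ and return to step 2.
\end{enumerate}
\textbf{Output:} the nonzero entries of $z$.
\end{algorithm}

We now collect the accuracy and the cost of the method. Operations are exact complex arithmetic, evaluations of $e(\cdot)$, and arithmetic on integers with $\Lambda^{O(1)}$ bits.

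\begin{theorem}\label{upper}
There is a constant $C=C(\mathcal P)$ with the following property. Let all prime factors of $N$ lie in $\mathcal P$, and let $x\in\R^G_+$, $\tau>0$ and $\delta\le\tau/L^C$. Then Algorithm \ref{alg} returns an array $z$ with at most $2K$ nonzero entries and
\[
0\le z_t\le x_t\le z_t+\tau\qquad\text{for all }t\in G.
\]
It reads at most $\min\{2^rK,K^\gamma\}L^C\Lambda$ samples. It can be implemented with at most $\min\{K\Lambda^{C(r+1)},K^{1+\gamma}\Lambda^C\}$ operations.
\end{theorem}

\begin{proof}
We call one execution of steps 2--4 a round. We show that $0\le z\le x$ and $y\le2\theta$ at the start of a round imply $0\le z\le x$ and $x-z\le\theta$ at its end. The assumption holds in the first round.

Since $\theta\ge\tau$, we have $\|y\|_1\le\sum_t\min\{x_t,2\theta\}\le2\theta K$. Since $\delta\le\theta/2$, we have $\|y\|_1+\theta/2\le\mu\le\|y\|_1+3\theta/2$. In particular, $1\le B=O(K)$, and $K\le N$. Let $h\ge1$, $h\le L^C$, bound the depths of the trees. By (T4) and the assumption on $\delta$, the noise changes each convolution value by at most $\varepsilon/2$, where $\varepsilon=\theta/(128h)$. We allow a further error $\varepsilon/2$ for the fast evaluation described below.

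\emph{Estimation.} Consider one pass through (a) and (b). Let $\Phi(w)$ be the true value of $\sum_{s\in S}(M_w*y^{(j)})(s)$. At the root, $\Phi\le|S|\mu/B=|S|\theta/64$. By (T2) and $y^{(j)}\ge0$, every inner node has a child at which $\Phi$ is not larger. Each step of the descent thus increases $\Phi$ by at most $2|S|\varepsilon$. At the leaf we get $\Phi(v)\le|S|\theta/32$.

The terms of $\Phi(v)$ are non-negative. So at least half of them are at most $\theta/16$, and the corresponding points are removed in (b). Hence $O(L)$ passes empty $S$. For every removed point, (\ref{encl}) shows that the computed value of $(W_v*y^{(j)})(s)$ differs from $y_s^{(j)}$ by at most $\theta/8+2\varepsilon\le\theta/4$. Therefore
\begin{equation}\label{est}
a_s\le y_s^{(j)}\le a_s+\theta/2\qquad(s\in S_j).
\end{equation}

\emph{Identification.} By (\ref{est}), $|S_j^+|\le2\|y\|_1/\theta\le4K$, so $|S_j|=O(K)$. Suppose that $y_t>\theta$. By non-negativity, $y^{(j)}$ exceeds $\theta$ at the image of $t$ in each $G_j$. Induction on $j$ and (\ref{est}) show that this image lies in $S_j^+$. After step 4, the residual lies in $[0,\theta/2]$ on $S_\ell^+$ and in $[0,\theta]$ elsewhere. This proves the claim about a round. An entry $z_t$ is changed only if $x_t\ge\tau/2$, and there are at most $2K$ such entries.

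\emph{Samples.} A round examines at most $L^C$ nodes. It therefore reads at most
\begin{equation}\label{round}
\min\{2^rK,K^\gamma\}L^C
\end{equation}
samples. There are $O(\Lambda)$ rounds.

\emph{Operations.} For each examined function, we evaluate $\widehat z$ at its frequencies and then evaluate (\ref{conv}) on $S$. Direct summation costs $KL^C$ operations per frequency, which gives the bound $K^{1+\gamma}\Lambda^C$. If type II is used, then $\gamma>1$ and $B\le2^{r/(\gamma-1)}=2^{O(r)}$. In this case direct summation also meets the bound $K\Lambda^{C(r+1)}$.

For type I we use the Taylor method for nonequispaced FFTs \cite{AD}. By construction, each function is a sum of at most $2^rL^C$ parts, and the moduli of all their coefficients sum to at most $L^C$. The frequencies of one part have the form
\[
\omega_0+\big((\lfloor l\xi_i\rfloor)_i,\,w\big),\qquad|l|<m,\quad w\in V.
\]
Here $V$ is a subgroup of $\prod_p\Z_p^{d_p}$ with known generators, and $m|V|\le BL^C$. Write $t=(t',t'')$ for the corresponding splitting, with $0\le t_i'<n_i'$, where $n_i'$ are the orders of the merged cyclic factors. Let $\sum_i\xi_it_i'/n_i'=(b_t+c_t)/(2m)$ with $b_t\in\Z$ and $0\le c_t<1$. The value of the character at $t$ is
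\[
\chi_{\omega_0}(t)\cdot e\Big(\frac{lb_t}{2m}\Big)\chi_w(t'')\cdot
e\Big(\frac{lc_t}{2m}-\sum_i\{l\xi_i\}\frac{t_i'}{n_i'}\Big).
\]
The last argument is an inner product of two vectors in $[-1,1]^{r+1}$, one depending on $l$ and the other on $t$. Since $r\le\Lambda$, a Taylor polynomial of degree $O(\Lambda)$ approximates the last factor within $2^{-C\Lambda}$. For large $C$, this changes each convolution value by less than $\varepsilon/2$. The polynomial is a sum of $\Lambda^{O(r+1)}$ products of a function of $l$ and a function of $t$. For each product, either evaluation reduces to one FFT on $\Z_{2m}\times V$ and $KL^C$ further operations. This gives the bound $K\Lambda^{C(r+1)}$.
\end{proof}

\begin{remark}
1. The algorithm is given no information about $K$ or the support. If its operation count reaches that of a full inverse FFT, it can switch to the latter, whose entrywise error is at most $\delta$.

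2. A tolerance below $\delta/2$ is impossible in general, since $x$ and $x+\delta\one$ can produce the same data. The admissible noise level is thus optimal up to a power of $L$.

3. We have not optimized the powers of the logarithms, and we make no claim about practical run times.
\end{remark}

\section{Optimality results}

We now prove the two main theorems. The data are exact, and $c>0$ denotes an absolute constant.

\begin{theorem}\label{ratio}
For every $G$ we have $R(G)\ge c\,2^{cr}/L$. If all prime factors of $N$ lie in a finite set $\mathcal P$, then $R(G)\le2^rL^{C(\mathcal P)}$.
\end{theorem}

\begin{theorem}\label{worst}
Let $G=\Z_n^d$ and $k\ge2$.
\begin{itemize}
\item[(i)] If $n$ is squarefree, then $Q(G,k)\le kL^{C(n)}$.
\item[(ii)] Otherwise, let $q$ be the least prime with $q^2\mid n$. For $k\le q^d$,
\[
c\,k^{1+c/\log q}\le Q(G,k)\le k^{1+1/\log q}L^{C(n)}.
\]
\item[(iii)] If $n=2^J\ge4$ and $k\le N^{1/3}$, then, with an absolute constant $C$,
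\[
c\,k\,2^{c\min\{d,\log k\}}\le Q(G,k)\le k\min\{2^d,k^{0.585}\}L^C.
\]
\end{itemize}
The upper bounds hold for all $k\ge1$.
\end{theorem}

For fixed $n$, the choice $k=q^d$ in (ii) gives $Q(G,k)\ge c\,k\,2^{cd}$, while $L=O(d)$. So the conclusion of (i) holds only for squarefree $n$.

We begin with the upper bounds. The first lemma shows that no structure of $x$ can reduce the number of samples below a fixed fraction of $K$. For bounded $r$, it also shows that the run time in Theorem \ref{upper} is optimal on every input, up to a power of $\Lambda$.

\begin{lemma}\label{cara}
For all $x\in\R_+^G$ and $\tau>0$, we have $\opt(x,\tau)\ge K(x,\tau)/9$.
\end{lemma}

\begin{proof}
We may assume $K>1$. Let $\Omega$ be a certificate of size $s$, and put $w_t=\min\{x_t,\tau\}$. Then $\|w\|_1=\tau K$. Agreement with $\widehat w$ on $\Omega\cup\{0\}$ is a system of at most $2s+1$ real linear equations. By Carath\'eodory's theorem, it has a non-negative solution $w'$ with at most $2s+1$ nonzero entries. One of these entries is at least $\tau K/(2s+1)$.

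The array $x-w+w'$ is non-negative and has the same samples on $\Omega$ as $x$. Therefore $\tau K/(2s+1)-\tau\le2\tau$, and $K\le6s+3\le9s$.
\end{proof}

If only samples are counted, the dependence on $\|x\|_1/\tau$ can be removed. The preliminary step used for this is not fast.

\begin{lemma}\label{range}
If all prime factors of $N$ lie in $\mathcal P$, then some correct deterministic algorithm reads at most $\min\{2^rK,K^\gamma\}L^{C(\mathcal P)}$ samples on every input.
\end{lemma}

\begin{proof}
We use the stable null space property of partial Fourier matrices \cite[Chapters 4, 6 and 12]{FR}. For each $k$ there is a set $\Omega_k\ni0$ of size $kL^{O(1)}$ such that
\[
\|x'-x\|_1\le C_0\sigma_k(x)\quad\text{whenever}\quad\widehat{x'}=\widehat x\text{ on }\Omega_k\ \text{ and }\ \|x'\|_1\le\|x\|_1.
\]
Here $C_0$ is absolute. Fix such sets. For non-negative arrays, the condition on the norms follows from $0\in\Omega_k$.

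Read $\Omega_k$ for $k=1,2,4,\dots$. Each time, compute for every $t$ the minimum and maximum of $x'_t$ over all $x'\ge0$ consistent with the samples. Stop when all these ranges have length at most $2C_0N\tau$. This happens at the latest when $k\ge K$, because then $\sigma_k(x)\le N\tau$.

Let $z$ consist of the minima. Start Algorithm \ref{alg} at step 2 with this $z$ and with the least $\theta=2^i\tau\ge2C_0N\tau$, $i\ge0$. The assumption for a round holds, and only $O(L)$ rounds remain. The bound (\ref{round}) did not use the sparsity of $z$.
\end{proof}

Lemmas \ref{cara} and \ref{range} prove the upper bound in Theorem \ref{ratio}. Lemma \ref{range} also gives all upper bounds in Theorem \ref{worst}, since $\gamma_p\le1+1/\log p$ and $\gamma_2=\log3<1.585$.

\medskip

We turn to the lower bounds. The first step is an uncertainty principle for a function that is small on average both on the group and on a subgroup.

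\begin{lemma}\label{unc}
There is an absolute constant $0<c_0\le1$ with the following property. Let $m\ge2$, $m^2\mid n$, $G=\Z_n^d$ and $H=\{t\in G:mt=0\}$. If $k\ge1$ and $P:G\to\R$ satisfies
\[
P(0)\ge1,\qquad\E_G|P|\le1/k,\qquad\E_H|P|\le1/k,
\]
then $P$ has at least $\frac12k^{1+c_0/\log m}$ frequencies.
\end{lemma}

The proof uses three standard facts about finite nonempty subsets of an abelian group \cite[Chapters 2 and 6]{TV}. Let $E(A)$ be the number of solutions of $a_1+a_2=a_3+a_4$ in $A$.
\begin{itemize}
\item Balog--Szemer\'edi--Gowers: if $E(A)\ge|A|^3/\Theta$ with $\Theta\ge2$, then some $A'\subset A$ satisfies $|A'|\ge\Theta^{-C_1}|A|$ and $|A'-A'|\le\Theta^{C_1}|A'|$, with $C_1$ absolute.
\item Pl\"unnecke--Ruzsa: if $|A-A|\le\Delta|A|$, then $|A+A+A-A-A|\le\Delta^5|A|$.
\item Ruzsa covering: if $|Z+A|\le\Delta|A|$, then $Z\subset X+A-A$ for some $X$ with $|X|\le\Delta$.
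\end{itemize}
We write $j\cdot A=\{ja:a\in A\}$.

\begin{proof}[Proof of Lemma \ref{unc}]
We may assume $P(0)=1$. Write $P=\sum_{\omega\in\Omega}p_\omega\chi_\omega$, where $\Omega$ is the set of frequencies and $|\Omega|=\lambda k$. Since $|p_\omega|\le1/k$ and $\sum p_\omega=1$, we have $\lambda\ge1$.

The character $\chi_\omega$ is trivial on $H$ exactly when $\omega\in m\cdot G$. For each $\omega_0$ we therefore have
\[
\Big|\sum_{\omega\in\omega_0+m\cdot G}p_\omega\Big|=\big|\E_HP\overline{\chi_{\omega_0}}\big|\le1/k.
\]
Fewer than $k/2$ cosets of $m\cdot G$ contain more than $2\lambda$ elements of $\Omega$. Delete these cosets from $\Omega$, and call the remaining set $A$. Then
\begin{equation}\label{half}
\Big|\sum_{\omega\in A}p_\omega\Big|\ge\frac12,\qquad\frac k2\le|A|\le\lambda k.
\end{equation}
Let $\Psi=\sum_{\omega\in A}\chi_\omega$, so that $\E_G|\Psi|^4=E(A)$. Parseval's identity gives $\E_GP^2\le\lambda/k$. By H\"older's inequality,
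\[
\frac1{16}\le\big|\E_GP\overline\Psi\big|^4\le(\E_G|P|)^2\ \E_GP^2\ \E_G|\Psi|^4\le\frac{\lambda}{k^3}E(A).
\]
Thus $E(A)\ge|A|^3/(2\lambda)^4$. With $\Delta=(2\lambda)^{4C_1}$, we obtain $A'\subset A$ such that $|A'|\ge k/(2\Delta)$ and such that $Y=A'-A'$ has at most $\Delta|A'|$ elements.

We estimate $|A'+m\cdot A'|$ in two ways. The upper estimate is a form of Bukh's bound for sums of dilates \cite{Bukh}. The last two facts above give $Y+Y\subset X+Y$ with $|X|\le\Delta^5$. If $j\cdot Y\subset Z+Y$, then
\[
(2j)\cdot Y\subset2\cdot Z+X+Y,\qquad(j+1)\cdot Y\subset Z+X+Y.
\]
The number $m$ is reached from $1$ by at most $2\log m$ doublings and increments. So $m\cdot Y$ is covered by at most $|X|^{2\log m}$ translates of $Y$, and
\[
|A'+m\cdot A'|\le|Y+m\cdot Y|\le\Delta^{10\log m+6}|A'|.
\]

For the lower estimate, choose $A''\subset A'$ with one element in each coset of $m\cdot G$ that meets $A'$. Then $|A''|\ge|A'|/(2\lambda)$. We claim that $(a,b)\mapsto a+mb$ is injective on $A''\times A''$. Reduction modulo $m\cdot G$ determines $a$, and hence $mb$. The kernel of multiplication by $m$ is $(n/m)\cdot G$, which lies in $m\cdot G$ because $m^2\mid n$. So $mb$ determines the coset of $b$, and hence $b$. It follows that $|A'+m\cdot A'|\ge|A'|^2/(2\lambda)^2$.

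Together these estimates give
\[
k\le2\Delta|A'|\le2(2\lambda)^2\Delta^{10\log m+7}\le(2\lambda)^{(\log m)/c_0}
\]
for an absolute $c_0\in(0,1]$. This is the assertion.
\end{proof}

Linear programming duality turns this into a bound for all correct algorithms, whether or not they use filters. We write $u_Z$ for the uniform probability vector on a set $Z$.

\begin{lemma}\label{hard}
In the setting of Lemma \ref{unc}, let $1\le k\le m^d$ and $x^\circ=(u_G+u_H)/2$. Then $K(x^\circ,1/k)\le k$, but
\[
\opt(x^\circ,1/k)\ge\tfrac1{216}\,k^{1+c_0/\log m}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|x^\circ\|_1=1$. The second is trivial for $k<6$, so let $k\ge6$. Let $\Omega$ be a certificate, and put $\Omega'=\Omega\cup(-\Omega)\cup\{0\}$.

Maximize $x'_0$ over all $x'\ge0$ whose transform agrees with that of $x^\circ$ on $\Omega'$. This linear program is feasible. Since $|H|=m^d\ge k$, its value is at most $x_0^\circ+2/k\le3/k$. By duality, there is a real function $P$ with frequencies in $\Omega'$ such that
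\[
P\ge\one,\qquad\sum_tP(t)x_t^\circ\le3/k.
\]
In particular, $P\ge0$, $\E_GP\le6/k$ and $\E_HP\le6/k$. Lemma \ref{unc} gives $3|\Omega|\ge|\Omega'|\ge\frac12(k/6)^{1+c_0/\log m}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{worst}]
For (ii), apply Lemma \ref{hard} with $m=q$. For (iii), take $m=2^v$ with $v=\lceil(\log k)/d\rceil$. Then $m^d\ge k$. Since $(\log k)/d\le J/3\le\lfloor J/2\rfloor$, we also have $m^2\mid n$. Finally, $(\log k)/v\ge\frac12\min\{d,\log k\}$.
\end{proof}

Lemma \ref{hard} alone does not rule out instance optimality, because $x^\circ$ is hard for tailored algorithms as well. We need arrays that have a short certificate but look like $x^\circ$ to an algorithm that does not know where this certificate lies.

\begin{proof}[Proof of the lower bound in Theorem \ref{ratio}]
Since $R(G)\ge1$, we may assume $r\ge3$. For some prime $p$, the group $G$ has a subgroup $G_*\cong\Z_{p^2}^r$. Put $H=p\cdot G_*$, $j=\lfloor(r-1)/2\rfloor$, $k=p^j$ and $\tau=1/k$.

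We regard arrays on $G_*$ as arrays on $G$. Each Fourier sample on $G$ is then a Fourier sample on $G_*$, and every sample on $G_*$ arises in this way. A certificate on $G$ restricts to a certificate on $G_*$. By Lemma \ref{hard}, every correct algorithm therefore reads at least
\[
s_0=k\,2^{c_0j}/216\le k^2/216\le p^{r-1}/2
\]
samples on $x^\circ=(u_{G_*}+u_H)/2$.

For $\psi\in G_*\setminus H$, with scalar products taken modulo $p^2$, define
\[
x^\psi=\tfrac12\,u_{\{t\in H:\ \langle\psi,t\rangle=0\}}+\tfrac12\,u_{\{t\in G_*:\ \langle\psi,t\rangle=1\}}.
\]

\emph{Each $x^\psi$ has a short certificate.} After an automorphism of $G_*$, we may assume $\langle\psi,t\rangle=t_1$. Let $x'\ge0$ be an array on $G$ that agrees with $x^\psi$ in the following samples.

First take the frequency $0$ and at most $\log N$ generators of the group of characters that are trivial on $G_*$. For each generator $\chi_\omega$ we have $\widehat{x'}_\omega=\widehat{x'}_0$, so $\chi_\omega=1$ on the support of $x'$. Hence $x'$ is supported on $G_*$.

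Next take the frequencies $(l,0,\dots,0)$ of $G_*$, $l=0,1,2$. They determine the sum of $x'$ against the non-negative function
\[
\Big(1-\cos\frac{2\pi t_1}{p^2}\Big)\Big(1-\cos\frac{2\pi(t_1-1)}{p^2}\Big).
\]
This sum is zero, so $x'$ is supported on the two slices $t_1=0$ and $t_1=1$. The samples at $(0,\omega')$ and $(1,\omega')$ now determine the transforms of both slices at $\omega'\in\Z_{p^2}^{r-1}$. We take these pairs of samples for $p$ times each unit vector, and for all $\omega'$ in
\[
Z=\{0,\dots,p-1\}^j\times\{0\}^{r-1-j}\qquad\text{and in}\qquad p\cdot Z.
\]

The multiples of the unit vectors force the slice $t_1=0$ to be supported on $H$. The frequencies in $Z$ then determine its marginal in $(t_2,\dots,t_{j+1})$, whose $k$ nonzero entries equal $1/(2k)$. The frequencies in $p\cdot Z$ determine the marginal of the slice $t_1=1$ in $(t_2,\dots,t_{j+1})$ modulo $p$, whose entries also equal $1/(2k)$. Thus $0\le x'\le1/(2k)$ everywhere. We conclude that
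\begin{equation}\label{short}
\opt(x^\psi,\tau)\le4k+2r+\log N+3=O(kL).
\end{equation}

\emph{Every correct algorithm reads many samples on some $x^\psi$.} On $G_*$, the transform of $u_H$ is the indicator of $H$. The transform of the uniform vector on $\{t\in H:\langle\psi,t\rangle=0\}$ is the indicator of $H+\Z\psi$. The transform of the uniform vector on $\{t:\langle\psi,t\rangle=1\}$ is supported on $\Z\psi$ and equals $1$ at $0$. The transforms of $x^\psi$ and $x^\circ$ can therefore differ at $\omega$ only in two cases:
\begin{itemize}
\item $\omega\notin H$, and $\omega\bmod p$ spans the same line in $\Z_p^r$ as $\psi\bmod p$;
\item $\omega=p\omega'\ne0$, and $\omega'\bmod p$ spans the same line as $\psi\bmod p$.
\end{itemize}
Choose one $\psi$ for each line of $\Z_p^r$. There are at least $p^{r-1}$ lines, and each sample distinguishes at most one of the corresponding arrays $x^\psi$ from $x^\circ$.

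Run a correct algorithm on $x^\circ$. For at least half of the chosen $\psi$, its first $\lceil s_0\rceil-1$ samples have the same values on $x^\psi$. On these inputs it reads at least $s_0$ samples. By (\ref{short}) and $j\ge r/4$, its ratio is at least $c\,2^{c_0r/4}/L$.
\end{proof}

\begin{remark}
1. The lower bounds also hold for the expected number of samples of a randomized algorithm that is correct for every outcome of its random choices. Lemma \ref{hard} applies to each outcome. In the last proof, one averages over the chosen $\psi$ and loses a factor $2$.

\smallskip

2. For $4\mid n$ and $k\le2^d$, the exponent can be made explicit:
\[
Q(\Z_n^d,k)\ge c\,k^{36/35}.
\]
It suffices to show $\lambda\ge c\,k^{1/35}$ in the proof of Lemma \ref{unc}, for $m=2$ and $P\ge0$. Let $\Pi=\{(a,b)\in A^2:a-b\in\Omega\}$. By (\ref{half}) and the Cauchy--Schwarz inequality,
\[
1/4\le\E_GP\cdot\E_GP|\Psi|^2\le|\Pi|/k^2.
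\]
At most $k/(16\lambda^2)$ cosets of $2\cdot G$ contain more than $16\lambda^3$ elements of $\Omega$. Each coset contains the difference of at most $2\lambda^2k$ pairs from $A^2$. After deleting the pairs with differences in these cosets, at least $k^2/8$ pairs of $\Pi$ remain.

The sum $a+b$ determines the coset of $a-b$, and the two together determine the coset of $b$. So each sum comes from at most $32\lambda^4$ remaining pairs. Katz and Tao \cite{KT} proved that if $a$, $b$ and $a-b$ each take at most $s$ values on a set of pairs in an abelian group, then $a+b$ takes at most $s^{11/6}$ values. Hence $k^2/8\le32\lambda^4(\lambda k)^{11/6}$, which gives $\lambda\ge c\,k^{1/35}$.

For powers of two with $n\geq4$, the best exponent of $k$ that is valid in all dimensions thus lies between $36/35$ and $\log3$. Its exact value remains open.
\end{remark}

\end{document}
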